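\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\aqed}{\hfill$\triangleleft$}
\renewcommand{\P}{\mathbf P}

\title{Short classes and the Vapnik--Chervonenkis theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

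\begin{document}
\maketitle

\begin{abstract}
The Vapnik--Chervonenkis theorem is false without a regularity assumption.
We find the exact condition under which it holds, in inner probability,
for all subclasses of a given class and on all probability spaces.
The class must have finite dimension and be \emph{short},
a combinatorial property that extends the condition imposed by Gurevich and Vovk
on the codomain of a test statistic.
We prove an analogue for classes of $[0,1]$-valued functions and their truncations.
For classes of sets of finite dimension, we also find the stronger condition
that corresponds to almost sure convergence.
\end{abstract}

\setlength{\epigraphwidth}{0.65\textwidth}
\epigraph{Every experiment may be said to exist only in order to give the facts
a chance of disproving the null hypothesis.}{Ronald A. Fisher, 1935}

\section{Introduction}

A test statistic $f$ offers the statistician a chain of critical regions $[f\le r]$.
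Gurevich and Vovk \cite{GV} observed that measurability of these regions
does not make the resulting p-values valid.
They showed that validity is restored if the codomain of $f$ is a \emph{short} linear order,
one that includes no copy of the first uncountable ordinal $\omega_1$ or of its reverse.

Often the regions of interest form a class $\cC$ that is not a chain,
and one of them is chosen after the data have been seen.
Let $\cC$ consist of subsets of a nonempty set $\Omega$.
A \emph{trial for} $\cC$ is a probability space $(\Omega,\Sigma,\P)$ with $\cC\subseteq\Sigma$.
The \emph{discrepancy} of a sample $x\in\Omega^n$ is
\[
  D_\cC(x)=\sup_{C\in\cC}|\P_x(C)-\P(C)|,
  \qquad
  \P_x(C)=\frac{\#\{i:x_i\in C\}}{n},
\]
where $\sup\emptyset=0$.
The class \emph{shatters} a finite set $F$ if every subset of $F$ is a \emph{trace} $C\cap F$ with $C\in\cC$.
Its (Vapnik--Chervonenkis) \emph{dimension} is the supremum of the sizes of the sets it shatters.

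The theorem of Vapnik and Chervonenkis \cite{VC} says that, in finite dimension,
large discrepancies are improbable whatever $\P$ is.
It needs a further assumption.
The customary ones concern the measurability of auxiliary suprema or of a parametrization of $\cC$,
and they are sufficient conditions only (see Appendix~\ref{app:history}).
Which property of the class itself is required?
And does it have anything to do with shortness?
The following example suggests the answers.

\begin{example}\label{ex:long}
Let $Y\subseteq\Omega$ be uncountable.
In the \emph{cocountable trial on $Y$}, a set $A\subseteq\Omega$ is an event of probability $0$
if $A\cap Y$ is countable, and an event of probability $1$ if $Y\setminus A$ is countable.
There are no other events.

Say that $\cC$ \emph{engulfs} $Y$ if every finite subset of $Y$ is included in some $C\in\cC$
for which $C\cap Y$ is countable.
In that case let $\cA$ consist of all $C\in\cC$ with $C\cap Y$ countable.
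In the cocountable trial, every sample from $Y$ lies inside a member of $\cA$ of probability zero.
Thus $D_\cA=1$ with probability one, for every $n$.
The basic instance is the class of initial segments of $\omega_1$,
which has dimension one \cite{DD,GV}.
\aqed
\end{example}

Passing to the class $\cC^c$ of complements changes neither the discrepancy nor the dimension.

\begin{definition}\label{def:short}
A class $\cC$ is \emph{long} if $\cC$ or $\cC^c$ engulfs some uncountable set.
Otherwise it is \emph{short}.
\end{definition}

Our main result is that, in finite dimension, Example~\ref{ex:long} is the only obstruction.
We write $\P^n_*(A)$ for the inner probability of $A\subseteq\Omega^n$,
that is, the supremum of $\P^n(B)$ over the events $B\subseteq A$.

\begin{theorem}\label{thm:main}
For an arbitrary class $\cC$ of subsets of $\Omega$, the following are equivalent.
\begin{enumerate}
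\item $\cC$ is short and has finite dimension.
\item There is a constant $c$ such that, for every subclass $\cA\subseteq\cC$ and every trial for $\cA$,
\begin{equation}\label{eq:VC}
  \P^n_*\left[D_\cA\ge\frac{c}{\sqrt n}+t\right]\le e^{-2nt^2}
  \qquad\text{for all $n\ge1$ and $t>0$}.
\end{equation}
\item There is an $n$ such that $\P^n_*[D_\cA\ge1/2]<1$
for every subclass $\cA\subseteq\cC$ and every trial for $\cA$.
\end{enumerate}
If $\cC$ is short and has dimension at most $d$, where $d\ge1$,
one can take $c=K\sqrt d$ with an absolute constant $K$.
\end{theorem}

Thus finite dimension and a weak requirement on cocountable trials already give
the classical inequality on every probability space.
No set-theoretic axioms beyond the usual ones (ZFC) are used.

The main step is Theorem~\ref{thm:approx}.
It says that, with outer probability one, every member of a short class of dimension $d$
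agrees with a nearby member of a fixed countable subclass at all but $d$ of the observations.
The number $d$ is optimal.

Two features of Theorem~\ref{thm:main} deserve comment.
First, \eqref{eq:VC} is about inner probability.
This is ordinary probability when $D_\cA$ is measurable,
and in general it is what the validity of p-values requires (Corollary~\ref{cor:p}).
With outer probability the theorem would be false (Example~\ref{ex:outer}).
Second, the theorem quantifies over subclasses and over $\sigma$-algebras.
We do not claim that shortness is necessary when a $\sigma$-algebra is prescribed in advance.

\section{Short classes}

\subsection{Conventions and known facts}

A set is \emph{null} if it is included in an event of probability zero.
A set of samples is \emph{thick} if it meets every event of positive probability,
i.e., if its outer probability is one.
The \emph{measure algebra} of a trial is the complete metric space of events modulo null sets,
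with distance $\P(A\sd B)$.
A set that differs from an event by a null set determines a point of this space, and has a probability.

We identify sets with their indicators and give $[0,1]^\Omega$ the product topology, which is compact.
A bar always denotes closure in this topology.
So $E\in\overline\cC$ means that on each finite set $E$ has the same trace as some member of $\cC$.

We use three standard facts about a class of dimension at most $d$.
None of them raises a question of measurability.
\begin{enumerate}
\item[(F1)] It has at most $(k+1)^d$ traces on a set of $k$ points \cite{Sauer}.
\item[(F2)] In any trial for the class, it is totally bounded in the measure algebra \cite{Dudley78}.
\item[(F3)] If the class is countable and $d\ge1$, then in any trial for it
\[
  \P^n\bigl[D\ge K_0\sqrt{d/n}+t\bigr]\le e^{-2nt^2}
  \qquad(t>0),
\]
where $K_0$ is an absolute constant.
This combines the chaining bound on the mean of $D$
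with the bounded differences inequality \cite[Chapters~2--4]{DL}.
\end{enumerate}

\subsection{Ladders and continuity}

Short orders can be described by forbidden copies of $\omega_1$,
and probability measures on them are continuous along uncountable unions
\cite[Section~2.3]{GV}.
Both properties have counterparts for classes.

\begin{definition}
A \emph{ladder} for $\cC$ is a set $Y\subseteq\Omega$, well-ordered in type $\omega_1$, with the following property.
If $F,G\subseteq Y$ are finite and all points of $F$ precede all points of $G$,
then some member of $\cC$ includes $F$ and is disjoint from $G$.
\end{definition}

\begin{definition}
A trial for $\cC$ is \emph{continuous on $\cC$} if every member of $\overline\cC$
differs from an event by a null set,
and the resulting map from $\overline\cC$ to the measure algebra is continuous.
\end{definition}

Say that $C$ \emph{splits} $Z$ if both $Z\cap C$ and $Z\setminus C$ are uncountable.

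\begin{lemma}\label{lem:split}
Let $\cC$ have finite dimension and let $Y\subseteq\Omega$ be uncountable.
There are finitely many uncountable sets $Y_1,\dots,Y_k\subseteq Y$
such that no member of $\cC$ splits all of them.
\end{lemma}

\begin{proof}
Otherwise we can choose $C_1,C_2,\ldots\in\cC$ so that $C_{j+1}$ splits
each of the $2^j$ pieces into which $C_1,\dots,C_j$ cut $Y$.
All these pieces are nonempty.
Given $q$, index the first $2^q$ of the chosen sets by the subsets $J$ of $\{1,\dots,q\}$.
For each $i\le q$ take a point that belongs to $C_J$ exactly when $i\in J$.
These $q$ points are distinct and form a shattered set.
Since $q$ is arbitrary, the dimension is infinite.
\end{proof}

\begin{proposition}\label{prop:short}
For a class $\cC$ of finite dimension, the following are equivalent.
\begin{enumerate}
\item $\cC$ is short.
\item Neither $\cC$ nor $\cC^c$ has a ladder.
\item For every $\cA\subseteq\cC$, every trial for $\cA$ is continuous on $\cA$.
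\end{enumerate}
\end{proposition}

\begin{proof}
All three conditions are invariant under passing to complements.
\begin{description}
\item[$1\implies2$]
Suppose that $\cC$ is short and has a ladder $Y$.
Take $Y_1,\dots,Y_k$ from Lemma~\ref{lem:split}.
Since $\cC$ does not engulf $Y_i$, there is a finite $F_i\subseteq Y_i$ such that
$C\cap Y_i$ is uncountable for every $C\in\cC$ that includes $F_i$.
Put $F=\bigcup_iF_i$.

The points of $Y_i$ that come after all points of $F$ form an uncountable set $Y_i'$.
Since $\cC^c$ does not engulf $Y'_i$, there is a finite $G_i\subseteq Y_i'$ such that
$Y'_i\setminus C$ is uncountable for every $C\in\cC$ disjoint from $G_i$.
The ladder provides a member of $\cC$ that includes $F$ and is disjoint from $\bigcup_iG_i$.
This member splits every $Y_i$, a contradiction.

\item[$2\implies3$]
Fix a trial for $\cA$ and a set $E\in\overline\cA$.
For an open neighbourhood $V$ of $E$ in the product topology,
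let $Z_V$ be the closure of $V\cap\cA$ in the measure algebra.
By (F2), the sets $Z_V$ are compact.
They are nonempty and directed downwards, so they have a common point.
Let the event $H$ represent any common point.
We claim that $E\sd H$ is null.

Suppose that $E\setminus H$ is not null.
For each finite $F\subseteq E\setminus H$ and each $m\ge1$, choose $C_{F,m}\in\cA$ with
\[
  F\subseteq C_{F,m},\qquad \P(C_{F,m}\sd H)<2^{-m}.
\]
The set $N_F=\limsup_m(C_{F,m}\setminus H)$ includes $F$, and it is null by the Borel--Cantelli lemma.
By recursion on $\alpha<\omega_1$, choose $y_\alpha\in E\setminus H$
outside $N_F$ for every finite $F\subseteq\{y_\beta:\beta<\alpha\}$.
Only countably many null sets are excluded at each step, so the choice is possible.
The points $y_\alpha$ are distinct.
If $F$ and $G$ are finite sets of these points and $F$ precedes $G$,
then $C_{F,m}$ includes $F$ and is disjoint from $G$ for all large $m$.
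We have built a ladder for $\cC$, contrary to the assumption.
In the same way, if $H\setminus E$ were not null, there would be a ladder for $\cC^c$.
This proves the claim.

Hence $E$ determines a point of the measure algebra,
and that point is the only one in $\bigcap_VZ_V$.
Given $\delta>0$, compactness yields a $V$ such that $Z_V$ lies within distance $\delta$ of $E$.
If $E'\in V\cap\overline\cA$, then $V$ is also a neighbourhood of $E'$,
and so $E'$ determines a point of $Z_V$.
This is the required continuity.

\item[$3\implies1$]
Suppose that $\cC$ engulfs an uncountable set $Y$,
and take the subclass $\cA$ and the trial of Example~\ref{ex:long}.
By compactness, some $E\in\overline\cA$ includes $Y$.
Then $\P(E)=1$ although every member of $\cA$ is null, so the trial is not continuous on $\cA$.
\qedhere
\end{description}
\end{proof}

\subsection{Examples}

The initial segments $(-\infty,r]$ of a linear order form a class of dimension at most one.
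A ladder for this class is a copy of $\omega_1$ in the order, and every such copy is engulfed.
The same holds for the complements and reversed copies.
So the class is short if and only if the order is short.

A countable class is short, because countably many countable traces cannot cover an uncountable set.
Ladders depend only on traces on finite sets.
By Proposition~\ref{prop:short}, the closure of a countable class of finite dimension is therefore short,
and so are its subclasses.
An example is the class of sets $[p>0]$, where $p$ is a polynomial of bounded degree on $\R^q$:
on a finite set, each such trace is also given by a polynomial with rational coefficients.

\begin{proposition}\label{prop:Boolean}
Let $\cC$ and $\cC'$ be short classes of finite dimension on $\Omega$.
Then the classes $\{C\cap C'\}$ and $\{C\cup C'\}$, where $C\in\cC$ and $C'\in\cC'$,
are short and have finite dimension.
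So does the class of preimages of the members of $\cC$ under any map into $\Omega$.
\end{proposition}

\begin{proof}
The dimensions are finite by (F1).
A ladder for the preimages, or for their complements, is mapped injectively onto a ladder for $\cC$ or $\cC^c$.
This proves the last claim.
By De Morgan's laws, it remains to show that neither the intersections nor the unions
engulf an uncountable set $Y$.

Suppose that the intersections do.
Apply Lemma~\ref{lem:split} to $\cC$ and $Y$.
By shortness there is a finite $F\subseteq Y$ such that every member of $\cC$ or $\cC'$ that includes $F$
meets each $Y_i$ in an uncountable set.
Take $C\cap C'\supseteq F$ with $C\cap C'\cap Y$ countable.
All but countably many points of $C'\cap Y_i$ lie outside $C$.
So $C$ splits every $Y_i$, a contradiction.

Suppose that the unions do.
For each finite $F\subseteq Y$ choose $C_F\cup C'_F\supseteq F$ with countable trace on $Y$.
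Take an ultrafilter on the set of finite subsets of $Y$ that contains $\{F:y\in F\}$ for every $y\in Y$.
Let $Z$ consist of those $y\in Y$ for which $\{F:y\in C_F\}$ is in the ultrafilter,
and define $Z'$ in the same way from the sets $C'_F$.
Then $Y=Z\cup Z'$, so we may assume that $Z$ is uncountable.
Each finite subset of $Z$ is included in some $C_F$.
Thus $\cC$ engulfs $Z$, a contradiction.
\end{proof}

In particular, semialgebraic sets of bounded complexity form a short class.
So do the regions $[f_1\le r_1,\dots,f_k\le r_k]$,
for fixed statistics $f_1,\dots,f_k$ with values in arbitrary short orders,
lexicographic ones included.

\begin{remark}
Shortness cannot be checked on the chains that a class includes.
Bays, Ben-Neria, Kaplan and Simon \cite[Theorem~3.8]{BBKS} construct a class of dimension two
that consists of finite subsets of $\omega_1$ and covers every finite subset of $\omega_1$.
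This class is long, but all its chains are countable.
\end{remark}

\section{Reduction to countable classes}

The usual proof of the Vapnik--Chervonenkis theorem applies Fubini's theorem
to a set of pairs of samples, and in our setting that set need not be measurable.
We apply Fubini's theorem only to a given event.
Everything that may be nonmeasurable is handled by limits along ultrafilters, which always exist.

\subsection{Free arrays}

Fix a probability space $(\Omega,\Sigma,\P)$.

\begin{lemma}\label{lem:ultra}
Let $B\subseteq\Omega^n$ be an event with $\P^n(B)>0$.
There are ultrafilters $U_1,\dots,U_n$ on $\Omega$, each containing all events of probability one, such that
\begin{equation}\label{eq:ultra}
  \lim_{z_1\to U_1}\cdots\lim_{z_n\to U_n}1_B(z_1,\dots,z_n)=1.
\end{equation}
\end{lemma}

\begin{proof}
There is a refining sequence of finite measurable partitions $\Pi_1,\Pi_2,\dots$ of $\Omega$
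that generates a $\sigma$-algebra $\Sigma_0$ with $B\in\Sigma_0^{\otimes n}$.
Let $\Pi_k(y)$ be the cell containing $y$.
Call an event $A$ \emph{dense at $y$} if all the cells $\Pi_k(y)$ have positive probability and
$\P(A\mid\Pi_k(y))\to1$.
By the martingale convergence theorem, each $A\in\Sigma_0$ is dense at almost all of its points.

Put $B_n=B$.
For $i=n,\dots,1$, let $B_{i-1}$ consist of those $y\in B_i$ for which the section
\[
  \{z:(y_1,\dots,y_{i-1},z,y_{i+1},\dots,y_n)\in B_i\}
\]
is dense at $y_i$.
The conditional probabilities involved are $\Sigma_0^{\otimes n}$-measurable functions of $y$,
so $B_{i-1}\in\Sigma_0^{\otimes n}$.
Fubini's theorem gives $\P^n(B_{i-1})=\P^n(B_i)$.
We can therefore fix a point $y\in B_0$.

The events dense at $y_i$ are nonempty, they are closed under finite intersections,
and all events of probability one are among them.
Let $U_i$ be an ultrafilter containing them.
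If $(z_1,\dots,z_{i-1},y_i,\dots,y_n)\in B_{i-1}$, then the set of those $z_i$ for which
$(z_1,\dots,z_i,y_{i+1},\dots,y_n)\in B_i$ belongs to $U_i$.
Applying this for $i=1,\dots,n$ gives \eqref{eq:ultra}.
\end{proof}

Consider an array $(x_{ij})$ of points of $\Omega$ with $n$ rows and $m$ columns.
Each $s\in\{1,\dots,m\}^n$ selects a sample
\[
  x^s=(x_{1s_1},\dots,x_{ns_n}).
\]
The next lemma attaches a negligible function to every sample.
It finds an array in which the function attached to a selected sample is small at all unselected entries.

\begin{lemma}\label{lem:array}
Let $\cN\subseteq[0,1]^\Omega$ be a compact set of functions, each of which vanishes outside a null set.
Let $B\subseteq\Omega^n$ be an event with $\P^n(B)>0$.
Assign to each $x\in B$, in an arbitrary way, a function $h_x\in\cN$ and one of finitely many colours.
Then for all $m\ge1$ and $\eps\in(0,1)$ there is an $n\times m$ array such that
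\begin{enumerate}
\item all the samples $x^s$ belong to $B$ and have the same colour;
\item $h_{x^s}(x_{ij})<\eps$ whenever $j\ne s_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $x\mapsto h_x$ arbitrarily to a map from $\Omega^n$ to $\cN$.
Take the ultrafilters of Lemma~\ref{lem:ultra}.
Iterated limits are additive, and the iterated limit of an indicator is $0$ or $1$.
So \eqref{eq:ultra} remains true when $B$ is replaced by one of its colour classes $B'$.

For a bounded function $\Phi$ of the array, let $L\Phi$ be its iterated limit
in which each $x_{ij}$ tends along $U_i$.
The limits are arranged in the lexicographic order of $(i,j)$,
with $x_{11}$ outermost and $x_{nm}$ innermost.
The functional $L$ is linear and monotone, and it preserves constants.
Limits in variables on which $\Phi$ does not depend can be omitted.
Hence $L\,1_{B'}(x^s)=1$ for every $s$.

Now fix $s$, $i$ and $j\ne s_i$, and write $y=x_{ij}$.
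Let $u$ list the entries of $x^s$ that precede $y$ in the lexicographic order, and let $v$ list the others.
Then
\[
  L\,h_{x^s}(x_{ij})=\lim_u\ \lim_{y\to U_i}\ \lim_v\ h_{(u,v)}(y),
\]
where $\lim_u$ and $\lim_v$ stand for iterated limits, possibly empty.
For fixed $u$, the function $y\mapsto\lim_vh_{(u,v)}(y)$ belongs to $\cN$,
since a compact set is closed under limits along ultrafilters.
This function vanishes on an event of probability one, so its limit along $U_i$ is zero.
Thus $L\,h_{x^s}(x_{ij})=0$.

It follows that $L\Phi=0$ for
\[
  \Phi=\sum_s\Bigl(1-1_{B'}(x^s)+\sum_{i}\sum_{j\ne s_i}h_{x^s}(x_{ij})\Bigr).
\]
So some array has $\Phi<\eps$, and this array has both required properties.
\end{proof}

\subsection{The approximation theorem}

\begin{theorem}\label{thm:approx}
Let $\cC$ have dimension at most $d<\infty$, and fix a trial that is continuous on $\cC$.
(If $\cC$ is short, every trial for $\cC$ qualifies.)
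Let $\cC_0\subseteq\cC$ be countable and dense in $\cC$ in the measure algebra.
For all $n\ge1$ and $\eta>0$, the samples $x\in\Omega^n$ with the following property form a thick set:
for every $C\in\cC$ there is $C'\in\cC_0$ such that
\begin{equation}\label{eq:match}
  \P(C\sd C')<\eta
  \quad\text{and}\quad
  \#\{i:x_i\in C\sd C'\}\le d.
\end{equation}
\end{theorem}

\noindent
A subclass $\cC_0$ of this kind exists by (F2).

\begin{proof}
We may assume that $n>d$.
By continuity, the image of $\overline{\cC_0}$ in the measure algebra is compact, and hence closed.
So for every $C\in\cC$ we can choose $C^\circ\in\overline{\cC_0}$ with $\P(C\sd C^\circ)=0$.
Put
\[
  \cN=\{E\sd E':E,E'\in\overline\cC,\ \P(E\sd E')=0\}.
\]
By continuity again, the pairs $(E,E')$ occurring here form a closed subset of $\overline\cC\times\overline\cC$.
The class $\cN$ is a continuous image of that subset, so it is compact.

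Suppose that the theorem fails.
Then there is an event $B$ with $\P^n(B)>0$ such that each $x\in B$ has a \emph{witness} $C_x\in\cC$,
a set for which no $C'\in\cC_0$ satisfies \eqref{eq:match}.
By (F2), divide $\cC$ into finitely many parts of diameter less than $\eta/2$.
Colour $x$ by the part containing $C_x$, and let $h_x$ be the indicator of $C_x\sd C_x^\circ$.
Apply Lemma~\ref{lem:array} with $\eps=1/2$ and an arbitrary $m$.
Write $C_s$ for the witness of the sample $x^s$.

Suppose that $C_s$ and $C_t$ have the same trace on the set of entries of the array.
We claim that $s$ and $t$ agree in at least $d+1$ coordinates.
Since $C_t^\circ\in\overline{\cC_0}$, continuity provides a set $C'\in\cC_0$
that agrees with $C_t^\circ$ at all entries and satisfies $\P(C'\sd C_t^\circ)<\eta/2$.
The samples $x^s$ and $x^t$ have the same colour, so $\P(C_s\sd C')<\eta$.
If $s_i\ne t_i$, then the entry $x_{is_i}$ is not selected by $t$,
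and so $C_t$ and $C_t^\circ$ agree at it.
Therefore all four sets $C_s$, $C_t$, $C_t^\circ$, $C'$ agree at that entry.
Consequently
\[
  \#\{i:x_{is_i}\in C_s\sd C'\}\le\#\{i:s_i=t_i\}.
\]
The left side exceeds $d$, because $C_s$ is a witness for $x^s$.
This proves the claim.

For a given $s$, at most $\binom n{d+1}m^{n-d-1}$ sequences $t$ agree with $s$ in $d+1$ or more coordinates.
There are $m^n$ sequences in all.
So the sets $C_s$ have at least $m^{d+1}/\binom n{d+1}$ different traces on a set of at most $nm$ points.
By (F1),
\[
  m^{d+1}\le\binom n{d+1}(nm+1)^d.
\]
This is false for large $m$.
\end{proof}

\begin{corollary}\label{cor:minorant}
Under the assumptions of Theorem~\ref{thm:approx},
every measurable function $T\le D_\cC$ on $\Omega^n$ satisfies
$T\le D_{\cC_0}+d/n$ almost surely.
In particular, if $D_\cC$ is measurable, then almost surely
\[
  D_{\cC_0}\le D_\cC\le D_{\cC_0}+\frac dn .
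\]
\end{corollary}

\begin{proof}
On the thick set of Theorem~\ref{thm:approx} we have $D_\cC\le D_{\cC_0}+d/n+\eta$.
The event $[T>D_{\cC_0}+d/n+\eta]$ is disjoint from that set, so it has probability zero.
Let $\eta$ tend to zero along a sequence.
\end{proof}

Thus, when the discrepancies are measurable, any limit law for $\sqrt n\,D_{\cC_0}$
is also a limit law for $\sqrt n\,D_\cC$.

\begin{example}
The number $d$ cannot be reduced in either statement.
Let $\P$ be uniform on $[0,1]$, and let $\cC$ consist of all sets with at most $d$ points.
This class has dimension $d$, and it is short because neither it nor $\cC^c$ has a ladder.
For $n\ge d$, almost surely $D_\cC=d/n$,
while the sample misses every member of a given countable subclass.
\aqed
\end{example}

\section{The main theorem and p-values}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\mbox{}
\begin{description}
\item[$1\implies2$]
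Let $\cC$ have dimension at most $d$, where $d\ge1$.
Put $K=K_0+1$ and $c=K\sqrt d$.
If $n<d$, the set in \eqref{eq:VC} is empty.
So let $n\ge d$, in which case $d/n\le\sqrt{d/n}$.
By Proposition~\ref{prop:short}, the trial is continuous on $\cA$.
Let $\cA_0$ be a countable dense subclass of $\cA$,
and let $B$ be any event on which $D_\cA\ge c/\sqrt n+t$.
Apply Corollary~\ref{cor:minorant} to $T=(c/\sqrt n+t)1_B$.
It shows that $D_{\cA_0}\ge K_0\sqrt{d/n}+t$ almost everywhere on $B$.
Now (F3) gives $\P^n(B)\le e^{-2nt^2}$.

\item[$2\implies3$]
Choose $n$ with $c/\sqrt n<1/2$.

\item[$3\implies1$]
If $\cC$ is long, Example~\ref{ex:long} shows that condition~3 fails for every $n$.
If $\cC$ has infinite dimension, then for a given $n$ let $\P$ be uniform on a shattered set $F$ of $2n$ points,
with all subsets of $\Omega$ measurable.
For each sample from $F$, some member of $\cC$ contains exactly the unsampled points of $F$.
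Hence $D_\cC\ge1/2$ with probability one.
\qedhere
\end{description}
\end{proof}

As in \cite{GV}, a \emph{p-function} is a measurable function $p$ with values in $[0,1]$
such that, for every $\eps\in[0,1]$, the event $[p\le\eps]$ has probability at most $\eps$.

\begin{corollary}\label{cor:p}
Let $\cC$ be short and have dimension at most $d$, where $1\le d<\infty$, and fix a trial for $\cC$.
Let a region $C_x\in\cC$ be chosen for each $x\in\Omega^n$ by any rule for which
$T(x)=|\P_x(C_x)-\P(C_x)|$ is measurable.
Then
\[
  p(x)=\exp\Bigl(-2n\max\bigl(0,\,T(x)-K\sqrt{d/n}\bigr)^2\Bigr)
\]
is a p-function for $\P^n$.
\end{corollary}

\begin{proof}
We have $0<p\le1$.
For $t>0$, the event $[p\le e^{-2nt^2}]$ is included in $[D_\cC\ge K\sqrt{d/n}+t]$,
so \eqref{eq:VC} applies.
\end{proof}

Apart from the regions themselves, only the reported statistic has to be measurable.
For a long class the conclusion fails in the setting of Example~\ref{ex:long}.
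There a region from $\cA$ can be chosen so that $T=1$ almost surely,
and for large $n$ the true hypothesis is rejected with probability one.

\section{Almost sure convergence}

Outer probability cannot replace inner probability in Theorem~\ref{thm:main},
even for Borel sets and the uniform distribution.
A construction of Bernstein's type shows this.

\begin{example}\label{ex:outer}
List all pairs $(n,B)$, where $B\subseteq[0,1]^n$ is a Borel set of positive measure,
so that each pair has fewer than continuum many predecessors.
For each pair in turn, choose a point of $B$ none of whose coordinates was used for an earlier pair.
This can be done coordinate by coordinate, using Fubini's theorem and the fact that
a Borel set of positive measure has the cardinality of the continuum.
Let $\cC$ consist of the coordinate sets of the chosen points.

These finite sets are pairwise disjoint.
So $\cC$ has dimension one, and it is short,
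since a ladder for $\cC$ or $\cC^c$ would give two different members of $\cC$ with a common point.
Yet the set $[D_\cC=1]$ is thick for every $n$.
\aqed
\end{example}

Almost sure convergence has its own combinatorial criterion.
A linear order is short exactly when each of its subsets has countable cofinal and coinitial subsets
\cite[Section~2.3]{GV}.
Condition~1 below is the counterpart of that description.
For the initial segments of an order it is equivalent to shortness.
For general classes it is strictly stronger:
the singletons of an uncountable set already violate it.

\begin{theorem}\label{thm:as}
For a class $\cC$ of finite dimension, the following are equivalent.
\begin{enumerate}
\item Every subclass of $\cC$ has a countable subclass with the same union and the same intersection.
\item For every $\cA\subseteq\cC$ and every trial for $\cA$,
we have $D_\cA(x_1,\dots,x_n)\to0$ for all sequences outside a $\P^\infty$-null set.
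\end{enumerate}
\end{theorem}

\begin{proof}\mbox{}
\begin{description}
\item[$1\implies2$]
We use a theorem of Adams and Nobel \cite{AN}, which holds for any class $\cA$ of events of finite dimension.
It gives, for each $\eps>0$, a finite measurable partition such that, for every $C\in\cA$,
the cells $A$ with $\P(A\cap C)>0$ and $\P(A\setminus C)>0$ have total probability at most $\eps$.

Fix a cell $A$.
By condition~1, the union of all the null sets of the form $A\cap C$ with $C\in\cA$
is the union of countably many of them.
The same holds for the null sets of the form $A\setminus C$.
Let $N$ be the union of all these sets over all cells; it is an event of probability zero.

For $C\in\cA$, let $C^-$ be the union of the cells with $\P(A\setminus C)=0$,
and let $C^+$ be the union of the cells with $\P(A\cap C)>0$.
Then
\[
  C^-\setminus N\subseteq C\subseteq C^+\cup N,
  \qquad
  \P(C^+\setminus C^-)\le\eps.
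\]
There are only finitely many sets $C^\pm$.
The strong law of large numbers gives $\limsup_nD_\cA\le\eps$ almost surely.
Let $\eps$ tend to zero along a sequence.

\item[$2\implies1$]
Suppose that condition~1 fails.
Passing to complements if necessary, we may assume that it fails for unions.
Then we can choose sets $C_\alpha\in\cC$ and points
$y_\alpha\in C_\alpha\setminus\bigcup_{\beta<\alpha}C_\beta$ for $\alpha<\omega_1$.
In the cocountable trial on $Y=\{y_\alpha:\alpha<\omega_1\}$,
every member of $\cA=\{C_\alpha:\alpha<\omega_1\}$ is null.
So $D_\cA=1$ along each constant sequence $(y,y,\dots)$ with $y\in Y$.

These sequences do not form a null set.
Indeed, an event in $\Omega^\infty$ is generated by countably many events in $\Omega$,
and their indicators are all constant on some cocountable subset $Z$ of $Y$.
The event therefore includes $Z^\infty$ or is disjoint from it.
If it has probability zero, it is disjoint from $Z^\infty$, and so it omits some of our constant sequences.
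\qedhere
\end{description}
\end{proof}

\section{Real-valued statistics}

Let $\cF\subseteq[0,1]^\Omega$.
A trial for $\cF$ is one in which all members of $\cF$ are measurable.
The discrepancy is $D_\cF(x)=\sup_{f\in\cF}|\P_xf-\P f|$,
where $\P_xf$ is the sample mean and $\P f$ is the expectation.
Say that $\cF$ \emph{obeys the uniform law} if for every $\eps>0$ there is an $n_0$ such that
$\P^n_*[D_\cG\ge\eps]\le\eps$
for all $n\ge n_0$, all subclasses $\cG\subseteq\cF$ and all trials for $\cG$.

A finite set $F$ is \emph{$\gamma$-shattered} if there is a function $r:F\to\R$ such that, for every $G\subseteq F$,
some $f\in\cF$ has $f\ge r+\gamma$ on $G$ and $f\le r-\gamma$ on $F\setminus G$.
Call $\cF$ \emph{finite-dimensional} if, for each $\gamma>0$, the sizes of the $\gamma$-shattered sets are bounded.
For such a class, the following facts replace (F1)--(F3); see \cite{ABCH} and, for (G2), \cite{MV}.
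\begin{enumerate}
\item[(G1)] For each $\eps>0$ there are numbers $M(\eps,k)$, with $\log M(\eps,k)=o(k)$,
such that the restrictions of $\cF$ to any set of at most $k$ points
can be divided into at most $M(\eps,k)$ groups of diameter at most $\eps$ in the supremum norm.
\item[(G2)] Each subclass is totally bounded in $L^1(\P)$ in every trial for it.
\item[(G3)] The uniform law holds if only countable subclasses $\cG$ are considered.
\end{enumerate}

\begin{definition}
The class $\cF$ \emph{engulfs $Y$ at levels $(a,b)$}, where $0\le a<b\le1$,
if for every finite $F\subseteq Y$ some $f\in\cF$ has $f\ge b$ on $F$
and $f\le a$ at all but countably many points of $Y$.
It is \emph{short} if neither $\cF$ nor $1-\cF=\{1-f:f\in\cF\}$ engulfs an uncountable set at any levels.
\end{definition}

For indicators this is Definition~\ref{def:short}.
Let $\cF_{a,b}$ be the class of the truncations $\min(b,\max(a,f))$, $f\in\cF$.
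Note that $\cF_{0,1}=\cF$.

\begin{theorem}\label{thm:functions}
A class $\cF\subseteq[0,1]^\Omega$ is finite-dimensional and short if and only if
$\cF_{a,b}$ obeys the uniform law for all $0\le a<b\le1$.
\end{theorem}

\begin{proof}
We begin with the ``if'' part.
Suppose that $\cF$ engulfs an uncountable set $Y$ at levels $(a,b)$.
The truncations of the functions involved equal $a$ at all but countably many points of $Y$.
In the cocountable trial on $Y$ they are measurable and have mean $a$,
and their discrepancy is $b-a$ on $Y^n$.
So the uniform law fails.
The case of $1-\cF$ is symmetric.

Suppose next that there are arbitrarily large $\gamma$-shattered sets.
Given $n$, let $\P$ be uniform on such a set $F$.
For any sample $x$ from $F$ there are $f,g\in\cF$ with $f-g\le-2\gamma$ at the sampled points
and $f-g\ge2\gamma$ on the rest of $F$.
If $F$ is large enough, in terms of $n$ and $\gamma$, then $\P(f-g)\ge0$.
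Hence $D_\cF(x)\ge\gamma$, and the uniform law fails again.

For the ``only if'' part, note that truncation raises a value only when the result is $a$
and lowers it only when the result is $b$.
So a set that is $\gamma$-shattered or engulfed by $\cF_{a,b}$ is also $\gamma$-shattered or engulfed by $\cF$,
and likewise for $1-\cF_{a,b}$ and $1-\cF$.
It therefore suffices to prove the uniform law for $\cF$ itself.

\emph{Step 1: ladders.}
We claim that there are no levels $a<b$ and no set $Y$ of order type $\omega_1$ such that,
whenever a finite $F\subseteq Y$ precedes a finite $G\subseteq Y$,
some $f\in\cF$ has $f\ge b$ on $F$ and $f\le a$ on $G$.
Suppose otherwise.
Fix $a<a'<b'<b$ and uncountable sets $Y_1,\dots,Y_k\subseteq Y$.

The class $\cF$ does not engulf $Y_i$ at levels $(b',b)$.
So there is a finite $F_i\subseteq Y_i$ such that $f\ge b$ on $F_i$ forces $Y_i\cap[f>b']$ to be uncountable.
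The class $1-\cF$ does not engulf the part of $Y_i$ after $\bigcup_jF_j$ at levels $(1-a',1-a)$.
So that part includes a finite $G_i$ such that $f\le a$ on $G_i$ forces $Y_i\cap[f<a']$ to be uncountable.
Hence a single $f\in\cF$ makes all $2k$ of these sets uncountable.

Iterating, we obtain $f_1,f_2,\ldots\in\cF$ such that, for every finite choice of one of the inequalities
$f_j>b'$ or $f_j<a'$ for each $j$, some point satisfies all the chosen inequalities.
Indexing the functions by subsets, as in Lemma~\ref{lem:split},
gives arbitrarily large $(b'-a')/2$-shattered sets.
This contradiction proves the claim, which applies to $1-\cF$ as well.

\emph{Step 2: continuity.}
Fix $\cG\subseteq\cF$, a trial for $\cG$, and $g\in\overline\cG$.
For an open neighbourhood $V$ of $g$, let $Z_V$ be the closure of $V\cap\cG$ in $L^1(\P)$.
These sets are compact by (G2), and so they have a common point.
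Let the measurable function $h$ represent any common point.

If $[g>h]$ is not null, then $W=[h<a]\cap[g>b]$ is not null for some rationals $a<b$.
For each finite $F\subseteq W$ choose $f_{F,m}\in\cG$ with $f_{F,m}>b$ on $F$ and $\P|f_{F,m}-h|<2^{-m}$.
Then $f_{F,m}\to h$ outside a null set $N_F\supseteq F$.
For $\alpha<\omega_1$ choose $y_\alpha\in W$ outside $N_F$ for all finite sets $F$ of earlier points.
These points contradict Step~1.
By symmetry $[g<h]$ is null too.

So $g$ agrees almost everywhere with the unique common point of the sets $Z_V$.
As in Proposition~\ref{prop:short}, some $Z_V$ lies within any prescribed distance of $g$,
and each $g'\in V\cap\overline\cG$ determines a point of $Z_V$.
Thus the map from $\overline\cG$ to $L^1(\P)$ is continuous.

\emph{Step 3: arrays.}
Fix $\eps\in(0,1)$ and an integer $m\ge1/\eps$.
By (G1), for all $n$ beyond a bound that depends only on $\cF$, $\eps$ and $m$,
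\begin{equation}\label{eq:M}
  M(\eps,nm)<e^{2n/m^2}.
\end{equation}
Let $\cG_0\subseteq\cG$ be countable and dense in $\cG$ in $L^1(\P)$.
Step~2 has three consequences.
The classes $\cG_0$ and $\overline{\cG_0}$ have the same discrepancy.
Each $f\in\cG$ equals some $f^\circ\in\overline{\cG_0}$ almost everywhere.
And the functions $|g-g'|$, where $g,g'\in\overline\cG$ are equal almost everywhere, form a compact set $\cN$.

Suppose that on an event $B$ of positive probability there are witnesses $f_x\in\cG$ with
\begin{equation}\label{eq:witness}
  |\P_xf_x-\P f_x|>D_{\cG_0}(x)+5\eps.
\end{equation}
Colour $x$ by $\lfloor\P f_x/\eps\rfloor$, put $h_x=|f_x-f_x^\circ|$, and apply Lemma~\ref{lem:array}.
Write $f_s$ for the witness of $x^s$.
Group the sequences $s$ according to the restrictions of $f_s$ to the array, as in (G1).
By \eqref{eq:M}, some group contains more than $m^ne^{-2n/m^2}$ sequences.
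Fix $s$ in this group.
By Hoeffding's inequality, at most $m^ne^{-2n/m^2}$ sequences agree with $s$ in $2n/m$ or more coordinates.
So the group contains a $t$ that agrees with $s$ in fewer than $2n/m$ coordinates.

If $s_i\ne t_i$, then at the entry $x_{is_i}$ we have $|f_s-f_t|\le\eps$ and $|f_t-f_t^\circ|<\eps$.
Therefore
\[
  |\P_{x^s}(f_s-f_t^\circ)|\le2\eps+2/m\le4\eps.
\]
Since $x^s$ and $x^t$ have the same colour, $|\P(f_s-f_t^\circ)|\le\eps$.
As $f_t^\circ\in\overline{\cG_0}$, these two bounds contradict \eqref{eq:witness} at $x^s$.

Hence $D_\cG\le D_{\cG_0}+5\eps$ on a thick set, and
$\P^n_*[D_\cG\ge6\eps]\le\P^n[D_{\cG_0}\ge\eps]$.
The uniform law now follows from (G3).
\end{proof}

\section{A summary}

Shortness was introduced into the theory of testing to protect the p-values of a single statistic.
Extended to classes of regions, it is exactly what must be added to finite dimension
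for the Vapnik--Chervonenkis inequality to hold, in inner probability,
for all subclasses and all trials (Theorem~\ref{thm:main}).
The reason is that, on a thick set of samples, a short class of dimension $d$
behaves like a countable class up to $d$ observations (Theorem~\ref{thm:approx}).
Theorem~\ref{thm:functions} gives the corresponding criterion for bounded functions and their truncations.
In finite dimension, almost sure convergence for all subclasses and trials
is governed by a stronger condition (Theorem~\ref{thm:as});
for that mode of convergence we have proved no rate.

\appendix
\section{History of the measurability problem}\label{app:history}

Vapnik and Chervonenkis published the proof of their theorem in 1971 \cite{VC}.
Durst and Dudley \cite{DD} showed that finite dimension alone is not enough.
Their example, the initial segments of $\omega_1$, is the one with which Gurevich and Vovk
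\cite{GV} later exhibited invalid p-values.
Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW} adapted it to learning under the continuum hypothesis.

The standard remedies are sufficient conditions.
They include Dudley's image admissible Suslin classes \cite{DudleyBook},
Pollard's permissible classes \cite{Pollard}, and the well-behaved classes of \cite{BEHW}.
Krapp and Wirth \cite{KW} and Gupta \cite{Gupta} examine how much measurability the symmetrization proof uses.
Pestov \cite{Pestov} showed under Martin's axiom that finite dimension gives learnability,
though not by every consistent rule.
Campos, Fernandes and Rodrigues \cite{CFR} recently constructed, in ZFC,
a class of Borel sets of dimension one with a consistent rule that fails to learn.

Exact criteria of other kinds are known.
Talagrand \cite{Talagrand87} characterized almost sure uniform convergence for a fixed measure;
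his condition involves outer measures in the powers of that measure.
Van Handel \cite{vH} gave a combinatorial criterion for almost sure convergence under all measures,
for uniformly bounded classes that are separable in the product topology and live on a standard Borel space.
In his work and in that of Adams and Nobel \cite{AN}, separability serves to discard null sets.
The first half of the proof of Theorem~\ref{thm:as} is their argument,
with condition~1 in place of separability.
We know of no earlier necessary and sufficient condition that mentions no measure,
assumes no separability, and applies on all probability spaces.

Several of our tools have ancestors.
Comparing pointwise convergence with convergence in measure on compact sets of functions
is a central theme of \cite{Talagrand84}.
Ladders are a variant of Arhangel'skii's free sequences in general topology.
Lemma~\ref{lem:split} is the familiar construction of an independent sequence by repeated splitting.
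Classes of countable sets that cover all finite subsets of an uncountable set are studied in \cite{BBKS}.
The arrays of Lemma~\ref{lem:array} resemble the Morley sequences of model theory,
where generically stable measures \cite{HPS} play a role similar to that of our continuous trials.
Counting the traces associated with the transversals of an array is a device
that Matou\v sek \cite{Matousek} used to prove his fractional Helly theorem.

\end{document}
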